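# On expected utility execution problems and the capacity of illiquid markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the execution of a large order by an agent who maximizes expected utility. Temporary price impact follows a power law with exponent $\phi\in\,]0,1]$. Its coefficient and the volatility are continuous, possibly unbounded, functions of a multidimensional diffusion with Lipschitz coefficients. We first show that the problems with penalized terminal inventory converge to the one requiring complete execution. We then determine when this limit is finite. For that purpose, we assume that the factor has a bounded, uniformly elliptic diffusion matrix, that its noise is independent of the price noise, and that the logarithm of the impact coefficient is uniformly continuous. We find the best tail exponent of the impact cost in terms of a distance to infinity $\rho$, and we prove that knowing the future does not improve it. This yields a critical order size that does not depend on the horizon, the factor's drift, or the volatility. For exponential utility with risk aversion $\gamma$, every order has finite certainty equivalent cost if $\phi<1$. If $\phi=1$, the cost of $q$ shares is finite exactly when $|q|<\rho/\sqrt{2\gamma}$, and its blow-up at the deadline is then given by a squared Lorentzian distance. In a one-factor lognormal model we also find the exact rate of divergence at the critical size.

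## 1. Introduction

An agent who must trade a large position by a deadline faces two kinds of loss. Trading quickly moves the price against her, and trading slowly leaves her exposed to the market. In a thin market the second exposure concerns liquidity as well as prices, since the shares she keeps may later become very expensive to trade.

The standard description of this trade-off is due to Almgren and Chriss [2]. Empirical work favors a concave power law for the temporary impact [3], and Almgren [1] proposed lognormal dynamics for liquidity and volatility. Most of the subsequent theory minimizes the expected impact cost plus a running inventory penalty of the same homogeneity. The inventory then factors out of the value function. The resulting equation has a singular terminal condition, and it has been treated through superprocesses [16], backward stochastic equations [4, 12, 13], and PDE methods [8, 10].

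Our starting point is the work of Souza and Thamsten [18]. For bounded continuous coefficients, they obtain the strategy with complete execution as the limit of strategies with penalized terminal inventory. They choose their risk term for its homogeneity and, under linear impact, interpret it through constant absolute risk aversion (CARA). Their experiments use a capped lognormal impact coefficient. The CARA interpretation is exact for constant coefficients [17], but an additive criterion is indifferent to the randomness of the impact cost itself. This raises the question of what the singular limit becomes for an actual utility maximizer once the caps are removed. The inventory no longer factors out, and every deterministic schedule may have utility $-\infty$.

In the present work, we answer this question. Let $\kappa$ be the impact coefficient, and let $\rho$ be the distance from the initial factor value to infinity when the intrinsic length of the factor is weighted by $\kappa^{-1/(2\phi)}$. Under the independence, ellipticity and regularity hypothesis (H3) below, we prove that the impact cost $I^\nu$ of executing $q\neq0$ shares satisfies
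$$
\sup_\nu\ \liminf_{x\to\infty}\frac{-\log\mathbb P(I^\nu>x)}{x^{1/\phi}}=\frac{\rho^2}{2|q|^{1+1/\phi}} .
$$
The supremum is the same over adapted and over anticipating strategies. It follows that the market has a *capacity* $q^*$, which depends on the utility: smaller orders have finite expected utility and larger ones do not. Neither a longer horizon nor stronger mean reversion increases it. For a CARA agent the capacity is infinite under any strictly concave impact law, and it equals $\rho/\sqrt{2\gamma}$ under linear impact.

For a CARA agent and linear impact, we then describe three singular limits of the certainty equivalent cost.

- As the penalty $A$ grows, the cost divided by $A$ tends to $((|q|-q^*)^+)^2$. This requires (H3) and bounded volatility.
- As the horizon $T$ shrinks, the cost of an order below capacity is asymptotic to $\tau^2/(2\gamma T)$, where $\tau$ is a Lorentzian distance with inventory in the role of time. This does not require (H3). It differs from the usual asymptotics $\kappa q^2/T$ even for bounded coefficients.
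- As $|q|\uparrow q^*$ in the lognormal model (H4), the cost is asymptotic to $1/(\gamma(1-|q|/q^*))$.

The works closest to ours are [6, 10, 11]. Cheridito and Sepin [6] treat exponential utility with stochastic liquidity in discrete time. Horst and Xia [10] allow unbounded coefficients under the additive criterion. Horst, Xia and Zhou [11] study ambiguity about the factor. They weight the ambiguity penalty by the inventory to retain homogeneity, and for a quadratic penalty their assumptions exclude linear impact. Tail risk caused by prices is studied in [15]. To our knowledge, neither the optimal tail under stochastic liquidity nor the capacity has been determined before.

Several of our tools are borrowed. Coercivity from superlinear frictions comes from [9]. Adapted controls that vanish before a diffusion leaves a domain appear in [19], and in [13] for liquidation. Logarithmic barriers for state constraints go back to [14]. Our lower bounds use changes of measure in the spirit of small-time large deviations [20]; for geometric Brownian $\kappa$, compare the left tail of our clock with [7]. Formula (4.1) is a version of the variational principle for static spacetimes in [5].

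The paper is arranged as follows. Section 2 sets up the model. In Section 3 we solve the regularized problem and derive bounds that are uniform in the penalty. Section 4 contains the main results, and Section 5 concludes. Two technical proofs are in the appendices.

We close with some notation. The filtration is the augmented one generated by a scalar Brownian motion $B$ and an $m$-dimensional Brownian motion $W$, with constant correlations. We fix $\phi\in\,]0,1]$ and write $p=1+\phi$. The set $\mathcal U$ consists of the progressively measurable $\nu$ with $\int_0^T|\nu_t|^p\,dt<\infty$ a.s. The letter $C$ stands for constants that may vary between lines.

## 2. The model

### 2.1. State processes

An agent trading at rate $\nu\in\mathcal U$ holds $Q^\nu_t=q+\int_0^t\nu_u\,du$ shares. The factor $y_t\in\mathbb R^d$ and the price change $S_t$ are given by
$$
dy_t=\alpha(y_t)\,dt+\beta(y_t)\,dW_t,\quad y_0=y,\qquad S_t=\int_0^t\sigma(y_u)\,dB_u .
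$$
We denote the generator of the factor by $\mathcal L$. As in [18], the impact per share is $\kappa(y_t)|\nu_t|^\phi$. The impact cost and the implementation shortfall are therefore
$$
I^\nu=\int_0^T\kappa(y_t)|\nu_t|^p\,dt,\qquad
X^\nu=I^\nu-\int_0^TQ^\nu_t\,dS_t=I^\nu-qS_T-\int_0^T(S_T-S_t)\nu_t\,dt. \tag{2.1}
$$
The following two hypotheses hold throughout.

**(H1)** $\alpha$ and $\beta$ are Lipschitz.

**(H2)** $\kappa>0$ and $\sigma\ge0$ are continuous.

We impose no growth condition on $\kappa$, $1/\kappa$ or $\sigma$. The next hypothesis is used only where stated.

**(H3)** $B$ and $W$ are independent, $\Sigma:=\beta\beta^\top$ is bounded and uniformly elliptic, and $\log\kappa$ is uniformly continuous.

### 2.2. Performance criteria and the value functions

Let $\ell:\mathbb R\to\,]0,\infty[$ be convex and strictly increasing. The agent's utility of a gain $x$ is $-\ell(-x)$. We assume that
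$$
\Gamma:=\lim_{x\to\infty}x^{-1/\phi}\log\ell(x)
$$
exists and is finite.

**Definition 2.1.** For $A\in\,]0,\infty]$, we set
$$
F_A^\nu=X^\nu+A|Q_T^\nu|^p,\qquad J_A^\nu=\mathbb E\,\ell(F_A^\nu),\qquad J_A=\inf_{\nu\in\mathcal U}J_A^\nu ,
$$
with the conventions $\infty\cdot0=0$ and $\ell(\infty)=\infty$.

Finite $A$ gives the *regularized problem*. The value $A=\infty$ gives the *constrained problem*, in which only strategies in $\mathcal U_c=\{\nu\in\mathcal U:Q^\nu_T=0\text{ a.s.}\}$ matter. For those strategies, $X^\nu=I^\nu+\int_0^TS_t\nu_t\,dt$.

The *CARA case* is $\ell(x)=e^{\gamma x}$ with $\gamma>0$. Then $\Gamma=\gamma$ if $\phi=1$, and $\Gamma=0$ if $\phi<1$. We write $V_A=\gamma^{-1}\log J_A$ for the certainty equivalent cost.

### 2.3. The liquidity distance

We define the weight $w$ and the *liquidity clock* $R$ by
$$
w=\kappa^{-1/(2\phi)},\qquad R_T=\int_0^Tw(y_t)^2\,dt .
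$$
For an integrable $h:[0,1]\to\mathbb R^m$, let $\psi^h$ solve $\dot\psi=\beta(\psi)h$ with $\psi_0=y$.

**Definition 2.2.** The *liquidity distance* and the *capacity* are
$$
\rho(y)=\lim_{n\to\infty}\inf\Big\{\int_0^1w(\psi^h)|h|\,dt:\ \max|\psi^h|\ge n\Big\},\qquad
q^*(y)=\Big(\frac{\rho(y)^2}{2\Gamma}\Big)^{\phi/(1+\phi)} .
$$
Both lie in $]0,\infty]$, with $q^*=\infty$ if $\Gamma=0$ or $\rho=\infty$.

To account for the deadline, we add one artificial coordinate. For $s>0$, set
$$
\rho(s,y)=\inf\Big\{\int_0^1w(\psi^h)\sqrt{a^2+|h|^2}\,dt:\ a,h\in L^1,\ \int_0^1a\,dt=s\Big\}.
$$

**Lemma 2.3.**

(a) $\rho(s,y)\to\rho(y)$ as $s\to\infty$, and $\rho(s,y)/s\to w(y)$ as $s\to0$.

(b) $\rho(s,y)^2=\inf_{h\in L^2}\big(s^2+\|h\|_2^2\big)\int_0^1w(\psi^h)^2\,dt$.

(c) If $0<r<\rho(s,y)$, there is a nonnegative $f\in C_c^\infty(]0,\infty[\,\times\mathbb R^d)$ with $f(s,y)>r$ and $(\partial_0f)^2+|\beta^\top\nabla f|^2<w^2$ everywhere. Here $\partial_0$ is the derivative in the first variable.

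The proof is in Appendix A.

## 3. Analysis of the regularized problem

### 3.1. Existence, uniqueness and stability

Young's inequality in (2.1) gives
$$
X^\nu\ge\tfrac12I^\nu-\Xi,\qquad \Xi:=|qS_T|+CR_T\max_{t\le T}|S_t|^{1+1/\phi}. \tag{3.1}
$$

**Theorem 3.1.** Let $A_n\in\,]0,\infty]$ be nondecreasing with limit $A$. Then $J_{A_n}\to J_A$. If $J_A<\infty$, it has a unique minimizer $\nu^A$, and any sequence with $J_{A_n}^{\nu^n}\to J_A$ converges to $\nu^A$ in probability, in the norm of $L^p(0,T)$.

*Proof.* Let $L=\lim J_{A_n}\le J_A$. We may assume $L<\infty$. Take any $\nu^n$ with $J^{\nu^n}_{A_n}\to L$. By (3.1), the variables $I^{\nu^n}$ are bounded in probability.

For $n\le k$, let $\mu=(\nu^n+\nu^k)/2$ and $\Delta=(I^{\nu^n}+I^{\nu^k})/2-I^\mu\ge0$. Then
$$
-\Xi\le F^\mu_{A_n}\le\tfrac12\big(F_{A_n}^{\nu^n}+F_{A_k}^{\nu^k}\big)-\Delta .
$$
The right derivative $\ell'_+$ is strictly positive and nondecreasing, so convexity gives
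$$
\mathbb E\big[\ell'_+(-\Xi)\Delta\big]\le\tfrac12\big(J_{A_n}^{\nu^n}+J_{A_k}^{\nu^k}\big)-J_{A_n}\longrightarrow0 .
$$
Hence $\Delta\to0$ in probability. The $p$-th power of an $L^p$ norm is uniformly convex on bounded sets, and $\min_{t\le T}\kappa(y_t)>0$. Therefore $\nu^n$ is Cauchy in probability in $L^p(0,T)$.

Let $\nu\in\mathcal U$ be its limit. Along an almost surely convergent subsequence, (2.1) and Fatou's lemma give $J_A^\nu\le L$. Thus $J_A=L$ and $\nu$ is a minimizer. Uniqueness follows by taking $A_n=A$ and letting $\nu^n$ alternate between two minimizers. ∎

### 3.2. Finding an upper bound

The next construction keeps the inventory below a barrier that vanishes before the deadline, and before the factor or the price leaves a compact set. The agent trades at a speed inversely proportional to her distance from this barrier.

**Lemma 3.2.** Let $0<r<\rho(s,y)$. There is a constant $C$, independent of $T$, with the following property. For each $T>0$ there is an adapted nonincreasing process $\xi$ with Lipschitz paths such that $\xi_0=1$, $\xi_T=0$, $|S_t|\le C$ whenever $\xi_t>0$, and
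$$
\mathbb E\,e^{r^2Z/2}\le C\exp\Big(\frac{s^2}{2T}+CT\Big),\qquad Z:=\int_0^T\frac{\dot\xi_t^2}{w(y_t)^2}\,dt. \tag{3.2}
$$

*Proof.* Take $f$ from Lemma 2.3(c). By compactness, there are $\lambda<1$ and $\varepsilon>0$ such that
$$
(\partial_0f)^2+\big(|\beta^\top\nabla f|+\varepsilon\sigma\big)^2\le\lambda w^2\quad\text{on }\operatorname{supp}f .
$$
Define
$$
D_t=f\big(s(1-t/T),y_t\big)-\varepsilon\Big(\sqrt{1+S_t^2}-1\Big).
$$
Then $D_0>r$ and $D_T\le0$. While $D_t>0$, the argument of $f$ lies in its support and $|S_t|\le C$. At such times,
$$
dD=\Big(b-\frac sT\partial_0f\Big)dt+dM,\qquad d\langle M\rangle=v^2dt,
$$
where $M$ is a local martingale, $|b|\le C$, $w\ge1/C$, and $(\partial_0f)^2+v^2\le\lambda w^2$.

Fix $k>\lambda/(1-\lambda)$ and solve, path by path,
$$
r\dot\xi_t=-\frac{k\,w(y_t)^2}{G_t},\qquad G_t=D_t-r\xi_t,\qquad\xi_0=1 .
$$
For large $n$, let $\zeta_n$ be the first time at which $\xi=0$ or $G=1/n$. On $[0,\zeta_n]$ we have $D\ge1/n$, so $\zeta_n<T$.

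Set $N_t=G_t^{-k}\exp\big(\int_0^tk^2w^2/(2G^2)\,du\big)$. By Itô's formula, the drift of $N$ divided by $N$ is
$$
-\frac{k^2w^2}{2G^2}+\frac{k(k+1)v^2}{2G^2}+\frac sT\,\frac{k\,\partial_0f}{G}-\frac{kb}G .
$$
The third term is at most $s^2/(2T^2)+k^2(\partial_0f)^2/(2G^2)$. The whole expression is therefore at most
$$
\frac{s^2}{2T^2}-\frac{k\,[k-\lambda(k+1)]\,w^2}{2G^2}+\frac{k|b|}G\le\frac{s^2}{2T^2}+C .
$$
It follows that $\mathbb EN_{\zeta_n}\le G_0^{-k}\exp(s^2/(2T)+CT)$. In particular, $\mathbb P(G_{\zeta_n}=1/n)=O(n^{-k})$. Almost surely, then, $\xi_{\zeta_n}=0$ for some $n$, and we keep $\xi$ at zero afterwards. Finally, $e^{r^2Z/2}=\lim_nG_{\zeta_n}^kN_{\zeta_n}$ and $G_{\zeta_n}\le\max f$, so Fatou's lemma gives (3.2). ∎

The strategy $\nu=q\dot\xi$ belongs to $\mathcal U_c$ and trades in one direction only. Since $\kappa=w^{-2\phi}$ and $|\dot\xi_t|\,dt$ is a probability measure, Jensen's inequality yields
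$$
I^\nu=|q|^p\int_0^T\Big(\frac{|\dot\xi|}{w^2}\Big)^\phi|\dot\xi|\,dt\le|q|^pZ^\phi,\qquad|X^\nu-I^\nu|\le C|q|. \tag{3.3}
$$
The second bound holds because $|S|\le C$ while the agent trades.

### 3.3. Finding a lower bound

We compare the agent with a trader who knows the whole path of the factor.

**Lemma 3.3.** For every measurable trading rate, adapted or not,
$$
I^\nu+A|Q_T^\nu|^p\ge|q|^p\big(R_T+A^{-1/\phi}\big)^{-\phi}. \tag{3.4}
$$
Suppose that $B$ and $W$ are independent, and let $\nu\in\mathcal U$ satisfy $J_A^\nu<\infty$. Then there is $\bar\nu\in\mathcal U$ with $\mathbb E\,\ell(I^{\bar\nu}+A|Q_T^{\bar\nu}|^p)\le J_A^\nu$. Consequently,
$$
J_A\ge\mathbb E\,\ell\big(|q|^p(R_T+A^{-1/\phi})^{-\phi}\big). \tag{3.5}
$$

*Proof.* Inequality (3.4) is Hölder's inequality applied to $|q|\le\int_0^T|\nu|\,dt+|Q_T^\nu|$.

For the second claim, condition on $W$. Then $S$ is a centered Gaussian process with independent increments, and $\Xi$ is conditionally integrable. Since $\ell$ grows at least linearly, (3.1) shows that $\mathbb E[I^\nu\mid W]<\infty$ a.s. Hölder's inequality, Fubini's theorem and the adaptedness of $\nu$ then give $\mathbb E[X^\nu-I^\nu\mid W]=0$ in (2.1). The process $\bar\nu_t=\mathbb E[\nu_t\mid W]$, obtained by integrating out $B$, has a progressively measurable version. Jensen's inequality, applied to $\ell$ and to $|\cdot|^p$, completes the proof. ∎

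We need the left tail of $R_T$, and we use the following standard estimate.

**Lemma 3.4.** Let $h$ be progressively measurable with $\int_0^T|h|^2dt\le H^2$ for a constant $H$. Let $\widetilde{\mathbb P}$ be the Girsanov measure under which $\widetilde W=W-\int h\,dt$ is a Brownian motion. If $\widetilde{\mathbb P}(E)\ge3/4$, then $\mathbb P(E)\ge\frac12e^{-H^2/2-2H}$.

*Proof.* We have $d\mathbb P/d\widetilde{\mathbb P}=\exp(-\int h\,d\widetilde W-\frac12\int|h|^2dt)$. By Chebyshev's inequality, $\widetilde{\mathbb P}(\int h\,d\widetilde W>2H)\le1/4$. ∎

**Lemma 3.5.** Under (H3), for every $T>0$,
$$
\liminf_{\epsilon\to0}\ \epsilon\log\mathbb P(R_T\le\epsilon)\ge-\rho(y)^2/2 .
$$

*Proof.* We may assume $\rho=\rho(y)<\infty$. Write $|v|_z=|\Sigma(z)^{-1/2}v|$, so that $|\beta(z)h|_z\le|h|$.

*Step 1: an escaping curve.* Parametrize almost minimizing curves in Definition 2.2 by $u=\int|h|\,dt$. Their parameter intervals exhaust $[0,\infty[$ because $\beta$ is bounded. The Arzelà–Ascoli theorem and Fatou's lemma give a Lipschitz curve $\chi$ with
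$$
\chi_0=y,\qquad|\dot\chi|_\chi\le1,\qquad\int_0^\infty w(\chi_u)\,du\le\rho. \tag{3.6}
$$

Fix $\eta>0$. For small $\epsilon$, let $L_\epsilon$ be the first $u$ with $w(\chi_u)=\sqrt{\eta\epsilon}$. By dominated convergence,
$$
\sqrt{\eta\epsilon}\,L_\epsilon\le\int_0^\infty\min\{w(\chi_u),\sqrt{\eta\epsilon}\}\,du\to0,
$$
so $L_\epsilon=o(\epsilon^{-1/2})$. Starting from $u_0=0$, let $\dot u_t=\rho\,w(\chi_{u_t})/\epsilon$ until $u_t=L_\epsilon$, and keep $u$ constant afterwards. The path $\psi_t=\chi_{u_t}$ satisfies
$$
\int_0^Tw(\psi)^2dt\le(1+\eta T)\epsilon,\qquad\int_0^T|\dot\psi|_\psi^2\,dt\le\frac{\rho^2}\epsilon,\qquad\max|\psi|=o(\epsilon^{-1/2}).
$$

*Step 2: a tube around it.* By (H1) and (H3), there is $\delta>0$ such that $|z-z'|\le\delta$ implies $w(z)^2\le(1+\eta)w(z')^2$ and $|\cdot|_z\le(1+\eta)|\cdot|_{z'}$. Let $e_t=y_t-\psi_t$, and let $\zeta$ be the first time at which $|e_t|=\delta$. For a constant $\mu>0$, set
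$$
h_t=(\beta^\top\Sigma^{-1})(y_t)\big(\dot\psi_t-\alpha(y_t)-\mu e_t\big)\mathbf 1_{\{t<\zeta\}} .
$$
Under $\widetilde{\mathbb P}$ we have $de=-\mu e\,dt+\beta\,d\widetilde W$ up to $\zeta$. The drift of $|e|^4$ is at most $-4\mu|e|^4+C|e|^2\le C/\mu$. Hence $\delta^4\,\widetilde{\mathbb P}(\zeta\le T)\le CT/\mu$. We fix $\mu$, independently of $\epsilon$, so that $\widetilde{\mathbb P}(\zeta>T)\ge3/4$.

Since $\alpha$ grows at most linearly, Lemma 3.4 applies with $H=((1+\eta)\rho+o(1))\epsilon^{-1/2}$. On $\{\zeta>T\}$ we have $R_T\le(1+\eta)(1+\eta T)\epsilon$. Thus
$$
\log\mathbb P\big(R_T\le(1+\eta)(1+\eta T)\epsilon\big)\ge-\frac{(1+\eta)^2\rho^2+o(1)}{2\epsilon}.
$$
Letting $\eta\to0$ proves the claim. ∎

## 4. Analysis of the constrained problem

### 4.1. The optimal tail and the capacity

**Theorem 4.1.** Let $q\ne0$ and $T>0$.

(i) For each $0<r<\rho(y)$ there is $\nu\in\mathcal U_c$ with $q\nu\le0$ and $X^\nu-I^\nu$ bounded, such that
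$$
\limsup_{x\to\infty}x^{-1/\phi}\log\mathbb P(I^\nu>x)\le-\frac{r^2}{2|q|^{1+1/\phi}} .
$$

(ii) Under (H3), every measurable $\nu$ with $Q^\nu_T=0$, adapted or not, satisfies
$$
\liminf_{x\to\infty}x^{-1/\phi}\log\mathbb P(I^\nu>x)\ge-\frac{\rho(y)^2}{2|q|^{1+1/\phi}} .
$$

*Proof.* By Lemma 2.3(a), $r<\rho(s,y)$ for some $s$. Part (i) then follows from (3.2), (3.3) and Markov's inequality. For (ii), inequality (3.4) shows that $I^\nu>x$ whenever $R_T<|q|^{1+1/\phi}x^{-1/\phi}$, and Lemma 3.5 applies. ∎

Under (H3), if $\rho$ is finite at one point, then it is finite everywhere and locally Lipschitz. Indeed, one can join two starting points by a segment. The next lemma shows that finite CARA cost forces a state constraint.

**Lemma 4.2.** In the CARA case with $\phi=1$, assume (H3), $\rho(y)<\infty$ and $J_\infty<\infty$. Then there is $\nu\in\mathcal U_c$ with $\mathbb Ee^{\gamma I^\nu}\le J_\infty$ such that, almost surely and for all $t\le T$, $Q_t^\nu$ lies between $0$ and $q$ and
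$$
\sqrt{2\gamma}\,|Q^\nu_t|\le\rho(y_t).
$$

*Proof.* Apply Lemma 3.3 to the minimizer from Theorem 3.1. Then project the inventory onto the interval between $0$ and $q$, which does not increase $I^\nu$. For $t<T$, (3.4) on $[t,T]$ and the Markov property give
$$
\mathbb E[e^{\gamma I^\nu}\mid\mathcal F_t]\ge\mathbb E_{y_t}\big[e^{\gamma x^2/R_{T-t}}\big]\Big|_{x=Q^\nu_t}.
$$
By Lemma 3.5, the right side is infinite when $2\gamma x^2>\rho(y_t)^2$. This proves the bound at rational times, and continuity extends it to all times. ∎

**Theorem 4.3.** Let $T>0$.

(i) If $|q|<q^*(y)$, then $J_\infty<\infty$.

(ii) If (H3) holds and $|q|>q^*(y)$, then $J_\infty=\infty$.

(iii) In the CARA case with $\phi<1$, $V_\infty$ is finite for every $q$. In the CARA case with $\phi=1$ and under (H3),
$$
V_\infty<\infty\iff|q|<\rho(y)/\sqrt{2\gamma}.
$$

*Proof.* (i) Choose $r<\rho(y)$ with $\Gamma|q|^{1+1/\phi}<r^2/2$, and $s$ with $r<\rho(s,y)$. By the definition of $\Gamma$, the strategy in (3.3) satisfies $\ell(X^\nu)\le Ce^{r^2Z/2}$. This is integrable by (3.2).

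(ii) By (3.5), $J_\infty\ge\ell(|q|^p\epsilon^{-\phi})\,\mathbb P(R_T\le\epsilon)$. By Lemma 3.5, the logarithm of the right side is at least $(\Gamma|q|^{1+1/\phi}-\rho(y)^2/2+o(1))/\epsilon$. This tends to infinity as $\epsilon\to0$.

(iii) Only the case $\phi=1$ and $\sqrt{2\gamma}|q|=\rho(y)$ remains. Suppose $J_\infty<\infty$, and take $\nu$ from Lemma 4.2. The Cauchy–Schwarz inequality gives $|Q^\nu_t-q|=o(\sqrt t)$ a.s. as $t\to0$. Hence $(\rho(y)-\rho(y_t))^+=o(\sqrt t)$ a.s.

The curve $\chi$ in (3.6) is unbounded, since $w(\chi)$ is integrable. Let $z_t$ be its first point at distance $\sqrt t$ from $y$. Then $\rho(z_t)\le\rho(y)-2c\sqrt t$ for some $c>0$ and all small $t$. Since $\rho$ is locally Lipschitz, $\rho\le\rho(y)-c\sqrt t$ on a ball of radius $c'\sqrt t$ around $z_t$.

Now $(y_t-y)/\sqrt t$ converges in law to a nondegenerate Gaussian vector. So $y_t$ lies in this ball with probability bounded away from zero as $t\to0$, which is a contradiction. ∎

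Note that $q^*$ does not involve $T$, $\alpha$ or $\sigma$.

### 4.2. The singular limit in the penalty

**Theorem 4.4.**

(i) If $|q|<q^*(y)$, each problem with $A\in\,]0,\infty]$ has a unique optimal strategy $\nu^A$. As $A\to\infty$, $J_A\uparrow J_\infty<\infty$ and $\nu^A\to\nu^\infty$ in probability in $L^p(0,T)$.

(ii) In the CARA case with $\phi=1$, assume (H3) and that $\sigma$ is bounded. Then, for every $q$,
$$
\lim_{A\to\infty}\frac{V_A}A=\big((|q|-q^*(y))^+\big)^2 .
$$

*Proof.* Part (i) combines Theorems 3.1 and 4.3(i).

For (ii), let $\theta\in[0,1]$ satisfy $\theta|q|<q^*$. Take $\xi$ from Lemma 3.2 with $r>\sqrt{2\gamma}\,\theta|q|$, and let $\nu=\theta q\dot\xi$. Then
$$
F_A^\nu\le\theta^2q^2Z+C-(1-\theta)qS_T+A(1-\theta)^2q^2 .
$$
Since $S_T$ has all exponential moments, Hölder's inequality gives $V_A\le A(1-\theta)^2q^2+C$. Optimizing over $\theta$ proves the upper bound.

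Conversely, (3.5) gives $V_A\ge0$. Restricting (3.5) to $\{R_T\le u/A\}$ and using Lemma 3.5, we also get
$$
\liminf_{A\to\infty}\frac{V_A}A\ge\frac{q^2}{1+u}-\frac{(q^*)^2}u\qquad(u>0).
$$
If $|q|>q^*$, the choice $u=q^*/(|q|-q^*)$ gives $(|q|-q^*)^2$. ∎

Thus, to leading order, the agent is charged the full penalty on the part of her order that exceeds the capacity.

### 4.3. The singularity at the deadline

For $\phi=1$, we define
$$
\Lambda(q,y)=\sup_{h\in L^2}\left\{\frac{\gamma q^2}{\int_0^1\kappa(\psi^h)^{-1}dt}-\frac12\|h\|_2^2\right\} \tag{4.1}
$$
and
$$
\tau(q,y)=\sup\int_0^1\sqrt{2\gamma\kappa(\psi^h)\dot Q^2-|h|^2}\;dt .
$$
The last supremum runs over integrable $h$ and monotone, absolutely continuous $Q$ from $q$ to $0$ for which the radicand is nonnegative. When $\Sigma$ is invertible, $\tau$ is the Lorentzian distance from $(q,y)$ to $\{q=0\}$ in the metric $2\gamma\kappa(y)\,dq^2-dy^\top\Sigma(y)^{-1}dy$.

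**Theorem 4.5.** Consider the CARA case under (H1) and (H2) only, and let $0<|q|<q^*(y)$.

(i) If $\phi<1$, then $\lim_{T\to0}T^\phi V_\infty=\kappa(y)|q|^{1+\phi}$.

(ii) If $\phi=1$, then $\lim_{T\to0}\gamma T\,V_\infty=\Lambda(q,y)=\frac12\tau(q,y)^2<\infty$.

*Proof.* *Lower bounds.* Fix $h\in L^2$ and $\eta>0$, and use the drift $h(t/T)/T$ in Lemma 3.4. Under $\widetilde{\mathbb P}$, the process $\hat y_t=y_{tT}$ solves
$$
d\hat y=\big(T\alpha(\hat y)+\beta(\hat y)h\big)dt+\sqrt T\beta(\hat y)\,d\widehat W
$$
for a Brownian motion $\widehat W$. By Gronwall's lemma, $\hat y\to\psi^h$ uniformly on $[0,1]$ in probability as $T\to0$. The drift acquired by $B$ is at most $|h(t/T)|/T$ in absolute value. Hence there is a constant $M$ such that, for small $T$, the event
$$
R_T\le(1+\eta)T\int_0^1w(\psi^h)^2dt,\qquad\max_{t\le T}|S_t|\le M
$$
has $\widetilde{\mathbb P}$-probability at least $3/4$.

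Let $\nu\in\mathcal U_c$ and $x=\int_0^T|\nu|\,dt\ge|q|$. On this event, for small $T$,
$$
X^\nu\ge x^pR_T^{-\phi}-Mx\ge|q|^pR_T^{-\phi}-M|q| .
$$
Lemma 3.4 now gives
$$
\gamma V_\infty\ge\frac{\gamma|q|^p}{\big((1+\eta)T\int_0^1w(\psi^h)^2dt\big)^\phi}-\frac{\|h\|_2^2}{2T}-\frac{2\|h\|_2}{\sqrt T}-C .
$$
We take $h=0$ for (i) and optimize over $h$ for (ii).

*Upper bound in (i).* Fix $0<r<\rho(s,y)$ and set $z=s^2/(r^2T)$. By concavity, $Z^\phi\le z^\phi+\phi z^{\phi-1}(Z-z)^+$. For small $T$ we have $\gamma|q|^p\phi z^{\phi-1}\le r^2/2$, and (3.2) gives $\mathbb Ee^{r^2(Z-z)^+/2}\le C$. By (3.3),
$$
V_\infty\le|q|^p(s/r)^{2\phi}T^{-\phi}+C .
$$
Lemma 2.3(a) allows us to take $r/s$ arbitrarily close to $w(y)$.

*Upper bound in (ii).* Lemma 2.3(b) gives, for every $q'$,
$$
\rho(s,y)<\sqrt{2\gamma}\,|q'|\iff s^2<2\Lambda(q',y). \tag{4.2}
$$
By Lemma 2.3(a), $\Lambda(\cdot,y)$ is therefore finite on $]-q^*,q^*[$. It is convex, hence continuous there. Applying (4.2) with $|q'|$ slightly larger than $|q|$, we obtain
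$$
s^2>2\Lambda(q,y)\ \Longrightarrow\ \rho(s,y)>\sqrt{2\gamma}\,|q| . \tag{4.3}
$$
For such $s$, (3.2) and (3.3) with $r=\sqrt{2\gamma}|q|$ give $\gamma V_\infty\le s^2/(2T)+C(1+T)$. We let $T\to0$ and then $s^2\downarrow2\Lambda$.

*Identification with $\tau$.* Substitute $\sqrt{2\gamma}|\dot Q|=w\sqrt{a^2+|h|^2}$. Then $\tau$ is the supremum of $\int a\,dt$ over pairs with $a\ge0$ and $\int w\sqrt{a^2+|h|^2}\,dt=\sqrt{2\gamma}|q|$. By (4.3), $\tau^2\le2\Lambda$. If $s^2<2\Lambda$, then (4.2) provides a pair with $\int a\,dt=s$ and strictly smaller length. Replacing $a$ by $|a|+c$ for a suitable $c>0$ gives $\tau\ge s$. ∎

**Remark 4.6.** Suppose that $\kappa$ is differentiable at $y$ and $\beta^\top\nabla\kappa(y)\ne0$. A small constant $h$ in (4.1) then shows that $\Lambda>\gamma\kappa(y)q^2$. So the terminal asymptotics $\kappa(y)q^2/T$ of the additive theory [8, 10] fail for exponential utility, even with bounded coefficients.

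### 4.4. The lognormal model

**(H4)** $d=m=1$, $B$ and $W$ are independent, $\beta>0$ is constant, $\kappa(y)=\kappa_0e^y$, and $\alpha$ and $\sigma^2/\kappa$ are bounded above on $[0,\infty[$.

This hypothesis implies (H3). It covers the coordinated variation model of [1] and the numerical model of [18] without its caps. Integrating $w/\beta$ over $[y,\infty[$ gives
$$
\rho(y)=\frac{2\phi}\beta\,\kappa(y)^{-1/(2\phi)} .
$$

**Theorem 4.7.** In the CARA case with $\phi=1$, assume (H4). Then
$$
q^*(y)=\frac1\beta\sqrt{\frac2{\gamma\kappa(y)}},\qquad\Lambda(q,y)=\frac2{\beta^2}\arcsin^2\frac{|q|}{q^*(y)}\quad\text{for }|q|<q^*(y).
$$
Moreover, for every $T>0$,
$$
\lim_{|q|\uparrow q^*(y)}\Big(1-\frac{|q|}{q^*(y)}\Big)\gamma V_\infty=1. \tag{4.4}
$$

*Proof.* The first formula follows from $\rho=2w/\beta$. With $\vartheta=\beta s/2$, the length element defining $\rho(s,y)$ is
$$
w^2\big(ds^2+dy^2/\beta^2\big)=d\rho^2+\rho^2d\vartheta^2 .
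$$
This is the Euclidean metric in polar coordinates. Hence $\rho(s,y)=\rho(y)\sin(\min\{\beta s/2,\pi/2\})$, and (4.2) gives $\Lambda$. We prove (4.4) in Appendix B. ∎

**Remark 4.8.** Adapting to liquidity is essential here. Let the factor be an Ornstein–Uhlenbeck process and $q\neq0$. By Jensen's inequality, the impact cost of any deterministic schedule dominates a lognormal variable, so its CARA cost is infinite for every $\phi$. In contrast, under the square-root law $\phi=1/2$, Theorem 4.1 gives adapted strategies with Gaussian tail bounds of any scale larger than $\beta\kappa(y)|q|^{3/2}$.

**Remark 4.9.** The linear impact experiment in [18] has $\beta=1$, $\kappa_0=0.5$, $q=15$, and a risk parameter corresponding to $\gamma=0.1$. At $y=0$ the capacity is $\sqrt{40}\approx6.3$. By (3.5), the CARA cost of that order tends to infinity as the upper cap on $\kappa$ is removed.

## 5. Conclusions

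We studied execution under expected utility, with no growth restrictions on liquidity or volatility. The regularized values always converge to the constrained one. Under (H3), the liquidity distance determines both the best tail of the impact cost and the order size at which the limit becomes infinite. For CARA agents, linear impact is the critical case: it can produce a finite capacity, and it changes the singularity at the deadline.

Some questions remain. Without (H3), we only showed that all orders below $q^*$ can be executed with finite expected utility. We settled the boundary case $|q|=q^*$ only for exponential utility, and the rate (4.4) only under (H4). We did not derive a feedback form for the optimal strategy.

## References

[1] R. Almgren. Optimal trading with stochastic liquidity and volatility. *SIAM J. Financial Math.* 3 (2012).

[2] R. Almgren, N. Chriss. Optimal execution of portfolio transactions. *J. Risk* 3 (2001).

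[3] R. Almgren, C. Thum, E. Hauptmann, H. Li. Direct estimation of equity market impact. *Risk* 18 (2005).

[4] S. Ankirchner, M. Jeanblanc, T. Kruse. BSDEs with singular terminal condition and a control problem with constraints. *SIAM J. Control Optim.* 52 (2014).

[5] V. Benci, D. Fortunato, F. Giannoni. On the existence of multiple geodesics in static space-times. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 8 (1991).

[6] P. Cheridito, T. Sepin. Optimal trade execution under stochastic volatility and liquidity. *Appl. Math. Finance* 21 (2014).

[7] D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* (1990).

[8] P. Graewe, U. Horst, E. Séré. Smooth solutions to portfolio liquidation problems under price-sensitive market impact. *Stochastic Process. Appl.* 128 (2018).

[9] P. Guasoni, M. Rásonyi. Hedging, arbitrage and optimality with superlinear frictions. *Ann. Appl. Probab.* 25 (2015).

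[10] U. Horst, X. Xia. Continuous viscosity solutions to linear-quadratic stochastic control problems with singular terminal state constraint. arXiv:1809.01972.

[11] U. Horst, X. Xia, C. Zhou. Portfolio liquidation under factor uncertainty. arXiv:1909.00748.

[12] T. Kruse, J. Ackermann, A. Popier. Time discretization of BSDEs with singular terminal condition using asymptotic expansion. arXiv:2603.01838.

[13] T. Kruse, A. Popier. Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting. *Stochastic Process. Appl.* 126 (2016).

[14] J.-M. Lasry, P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.* 283 (1989).

[15] S. Min, C. C. Moallemi, C. Maglaras. Risk-sensitive optimal execution via a conditional value-at-risk objective. arXiv:2201.11962.

[16] A. Schied. A control problem with fuel constraint and Dawson–Watanabe superprocesses. *Ann. Appl. Probab.* 23 (2013).

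[17] A. Schied, T. Schöneborn, M. Tehranchi. Optimal basket liquidation for CARA investors is deterministic. *Appl. Math. Finance* 17 (2010).

[18] M. O. Souza, Y. Thamsten. On regularized optimal execution problems and their singular limits. arXiv:2101.02731.

[19] A. Thalmaier, F.-Y. Wang. Gradient estimates for harmonic functions on regular domains in Riemannian manifolds. *J. Funct. Anal.* 155 (1998).

[20] S. R. S. Varadhan. Diffusion processes in a small time interval. *Comm. Pure Appl. Math.* 20 (1967).

## Appendix A. On the liquidity distance

We prove Lemma 2.3. Regard a pair $(a,h)$ as the curve $t\mapsto(s-\int_0^ta,\ \psi^h_t)$, with length $\int w\sqrt{a^2+|h|^2}\,dt$. Then $\rho(s,y)$ is the distance from $(s,y)$ to the boundary of $\mathbb H=\,]0,\infty[\,\times\mathbb R^d$.

Fix $0<r'<\rho(s,y)$, and let $\mathcal K_0$ be the set of points on curves of length at most $r'$. If $(s',y')\in\mathcal K_0$, then $s'>0$ and
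$$
\rho(s,y)\le r'+\min\{s,s'\}\,w(y').
$$
To see this, follow the curve, either as it is or with $a$ replaced by zero, and then move straight to $\partial\mathbb H$. Thus $w$ is bounded below on $\mathcal K_0$, and the controls of these curves are bounded in $L^1$. By Gronwall's lemma, $\mathcal K_0$ is bounded. The same inequality then bounds $s'$ away from zero. So $\mathcal K_0$ is relatively compact in $\mathbb H$, and in particular $\rho(s,y)\le\rho(y)$.

*Proof of (a).* If $r<\rho(y)$, the paths $\psi^h$ of curves of length at most $r$ stay in a fixed ball, where $w\ge c>0$. Hence $\rho(s,y)\ge\min\{r,cs\}$, which gives the first limit. Next, $\rho(s,y)\le sw(y)$. Along curves of length $O(s)$ we have $w=w(y)+o(1)$ as $s\to0$, which gives the second limit.

*Proof of (b).* The inequality "$\le$" follows from the Cauchy–Schwarz inequality with $a\equiv s$.

Conversely, take a pair with $\int a\,dt=s$ and length $l$. Parametrize $\psi^h$ by $u=\int|h|\,dt\in[0,L]$, and let $w_0$ be the minimum of $w$ along it. For $0<c\le w_0$ we have $w\sqrt{a^2+|h|^2}\ge ca+\sqrt{w^2-c^2}\,|h|$. Therefore
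$$
l\ge cs+\int_0^L\sqrt{w^2-c^2}\,du .
$$
Traversing the path at speed $\sqrt{w^2-c^2}/c$ takes time $t(c)=\int_0^Lc\,(w^2-c^2)^{-1/2}du$. This function is continuous on $]0,w_0[$ and vanishes as $c\to0$.

If $t(c)=s$ for some $c<w_0$, we use that $c$. Otherwise $t(w_0)\le s$ by monotone convergence. We then use $c=w_0$ and rest for the remaining time at a point where $w=w_0$. In both cases we obtain a bounded control $\tilde h$ on $[0,s]$ with $w^2=c^2(1+|\tilde h|^2)$ a.e. Hence
$$
\int_0^sw^2dt\int_0^s(1+|\tilde h|^2)\,dt=\Big(cs+\int_0^L\sqrt{w^2-c^2}\,du\Big)^2\le l^2 .
$$
Rescaling time to $[0,1]$ proves "$\ge$".

*Proof of (c).* Take $r<r''<r'<\rho(s,y)$, and let $\mathcal K_1\subset\mathbb H$ be a compact neighborhood of $\overline{\mathcal K_0}$. Set $\hat\beta=\operatorname{diag}(1,\beta)$. Let $d_\delta$ be the distance from $(s,y)$ obtained from curves $\dot z=\hat\beta(z)u+\delta v$ with length $\int w\sqrt{|u|^2+|v|^2}\,dt$. It is locally Lipschitz, and $|\hat\beta^\top\nabla d_\delta|\le w$ a.e.

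We claim that $\{d_\delta<r''\}\subset\mathcal K_1$ for small $\delta$. Take such a curve of length less than $r''$, stopped on reaching $\partial\mathcal K_1$. Its controls are bounded in $L^1$, uniformly in $\delta$. By Gronwall's lemma, it stays within $C\delta$ of the curve driven by $u$ alone. For small $\delta$ the latter has length at most $r'$, so it lies in $\mathcal K_0$. The original curve therefore cannot reach $\partial\mathcal K_1$.

It follows that $(r''-d_\delta)^+$ is Lipschitz, has compact support in $\mathbb H$, and equals $r''$ at $(s,y)$. Its mollifications $f$ converge uniformly. By the continuity of $\hat\beta$ and $w$, they satisfy $|\hat\beta^\top\nabla f|\le(1+o(1))w$ uniformly. Multiplying a fine mollification by a fixed constant in $]r/r'',1[$ gives the required function. ∎

## Appendix B. Proof of the divergence rate

We prove (4.4). By symmetry, we take $0<q<q^*(y)$.

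*Upper bound.* Choose $f\in C^2(\mathbb R)$ such that $f=\rho$ on $[y,\infty[$, $|\beta f'|\le w$, and $\{f>0\}$ is a half-line. For instance, let $\beta f'/w$ decrease smoothly from $1$ to $-1$ on $[y-1,y]$ and be constant on either side. By (H4), on $\{f>0\}$ we have
$$
f\le Cw,\qquad-f\mathcal Lf\le Cw^2,\qquad\sigma f^2\le Cw. \tag{B.1}
$$
For a large constant $K$, write $k=K(1+(T-t)^{-1})$ and $g=1-x^2$. Define
$$
\Psi(t,x)=\frac{2x^2}g-k\log g,\qquad\Pi=\frac2{g^2}+\frac kg .
$$
Then
$$
\Psi_x=2x\Pi,\qquad\Psi_{xx}=2\Pi+4x^2\Big(\frac4{g^3}+\frac k{g^2}\Big),\qquad\Psi_t\le\frac{k^2x^2}{Kg}.
$$

Set $x_t=\sqrt{2\gamma}\,Q_t/f(y_t)$ and use the feedback $\nu=-w^2\Psi_x/(\sqrt{2\gamma}f)$. Let $\zeta$ be the limit of the first times at which $t=T-1/n$, $f(y_t)=1/n$ or $x_t=1-1/n$. On $[0,\zeta[$ the inventory is well defined, positive and decreasing. Consider
$$
N_t=\exp\Big(\gamma\int_0^t\kappa\nu^2du-\gamma\int_0^tQ\,dS+\Psi(t,x_t)\Big).
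$$
With $v=|\beta f'|\le w$, the drift of $N$ divided by $N$ is
$$
\Psi_t-\frac{w^2\Psi_x^2}{2f^2}+\frac{\gamma\sigma^2f^2x^2}4+x\Psi_x\Big(\frac{v^2}{f^2}-\frac{\mathcal Lf}f\Big)+\frac{x^2v^2}{2f^2}\big(\Psi_{xx}+\Psi_x^2\big).
$$
By (B.1), this is at most
$$
\frac{w^2x^2}{f^2}\Big[\frac{Ck^2}{Kg}+C+C\Pi+\frac8{g^3}+\frac{2k}{g^2}-2g\Pi^2\Big],
$$
with $C$ independent of $K$. Since $2g\Pi^2=8/g^3+8k/g^2+2k^2/g$ and $k\ge K$, the bracket is nonpositive for large $K$.

Thus $N$ is a positive local supermartingale on $[0,\zeta[$, and its paths are almost surely bounded. So are the paths of $\int Q\,dS$. Hence $\int\kappa\nu^2du$ and $\Psi(t,x_t)$ remain bounded, and $x_t$ stays away from $1$.

If $\zeta<T$, it follows that $f(y_\zeta)=0$. If $\zeta=T$, then $x_t\to0$ because $kx^2\le\Psi$. In both cases $Q_{\zeta-}=0$, and we stop trading. Fatou's lemma gives
$$
\gamma V_\infty\le\frac{2x_0^2}{1-x_0^2}+K\Big(1+\frac1T\Big)\log\frac1{1-x_0^2},\qquad x_0=\frac q{q^*(y)} .
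$$
The upper limit in (4.4) is therefore at most $1$.

*Lower bound.* Take $\nu$ from Lemma 4.2, and set $U=\sqrt{2\gamma}\,Q^\nu$ and $D_t=\rho(y_t)$. Then $0\le U_t\le\min\{D_t,D_0\}$ and $dD=w^2b\,dt-w\,dW$, where $b=\mathcal L\rho/w^2$.

Fix $c\in\,]0,1[$, $a\in\,]0,D_0[$ and $\delta>0$. Let $b_0$ bound $|b|$ on the compact set $\{a\le\rho\le D_0+1\}$. Define
$$
G=D-U+\delta,\qquad\Phi=\frac{c(U-a)}G\le\frac{D_0}\delta,\qquad M=D_0+\frac{1+b_0D_0}{1-c}.
$$
Let $\zeta$ be the first time at which $\Phi\le M$. Since $U_T=0$, we have $\zeta\le T$. Before $\zeta$ we have $U>a$ and $G<1$, so that $a\le D\le D_0+1$.

The derivatives of $\Phi$ are $\Phi_U=(c+\Phi)/G$, $\Phi_D=-\Phi/G$ and $\Phi_{DD}=2\Phi/G^2$. Moreover,
$$
\gamma\kappa\nu^2+\Phi_U\dot U=\frac{\dot U^2}{2w^2}+\Phi_U\dot U\ge-\frac{w^2\Phi_U^2}2 .
$$
Let $N_t=\exp(\gamma\int_0^t\kappa\nu^2du+\Phi_t)$. Before $\zeta$, its drift divided by $N$ is at least
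$$
\frac{w^2}{G^2}\Big[(1-c)\Phi-\frac{c^2}2-bc\,(U-a)\Big]\ge0 .
$$
The stopped process is dominated by the integrable variable $e^{\gamma I^\nu+D_0/\delta}$, so it is a submartingale. Thus $e^{\Phi_0}\le e^MJ_\infty$. Letting $\delta\to0$, we obtain
$$
\gamma V_\infty\ge\frac{c\,(U_0-a)}{D_0-U_0}-M .
$$
Here $U_0/D_0=q/q^*(y)$, and $M$ does not depend on $q$. The lower limit in (4.4) is therefore at least $c(1-a/D_0)$. We conclude by letting $c\uparrow1$ and $a\downarrow0$. ∎
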